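# Optimal Estimation of the Compositional Contrast via Jacobian Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric representations can be identified by driving the *compositional contrast* of a decoder to zero. Kori et al. (2024) consider this computationally prohibitive, since the contrast depends on the whole Jacobian $J$, and propose probabilistic slot attention to avoid it. We determine its cost up to universal constants. For a decoder with $N$ outputs and $K$ slots of dimension $d$, estimating the contrast to relative error $\varepsilon$ takes $\Theta(N)$ Jacobian products in reverse mode, $\Theta(\min\{Kd,\varepsilon^{-2}\})$ in forward mode, and $\Theta(\min\{N,Kd,\varepsilon^{-1}\})$ when both modes are available. Nine products give an unbiased gradient. With reverse mode alone, detecting a contrast of $\delta\|J\|_F^2$ on large images takes $\widetilde\Theta(\sqrt K/\delta)$ products. The lower bounds hold for adaptive randomized algorithms in exact real arithmetic.

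## 1 Introduction

Object-centric models describe an image by $K$ vectors, called slots, each of which should account for one object [19]. Learning slots from images alone requires assumptions. Brady et al. [3] obtain identifiability from *compositionality*: each pixel depends locally on at most one slot. Under their assumptions on the data, an invertible autoencoder identifies the slots once its reconstruction error and its compositional contrast both vanish.

Kori et al. [14] argue that this route does not scale, whether the contrast is used as a metric or as an objective. They report that a network with 500K parameters already needs at least 125GB of memory at batch size 32. They therefore place a Gaussian mixture prior on the slots and aim to reduce the contrast implicitly. However, such a prior does not determine the contrast (Remark 1), so there remains a reason to measure it and to penalize it.

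To our knowledge, the only previous method with a relative-error guarantee builds the entire Jacobian, and no lower bound was known. We give matching upper and lower bounds (Table 1). They confirm the objection of [14] for algorithms that are exact, deterministic, or restricted to reverse mode. Without these restrictions, the number of decoder passes need not grow with $N$, $K$ or $d$.

**Table 1:** Jacobian products needed for relative error $\varepsilon$.

| Method | Access | Products |
|---|---|---|
| Full Jacobian [3, 14] | cheaper mode | $\min\{N,Kd\}$ |
| **Theorem 3(a)** | reverse | $\Theta(N)$ |
| **Theorem 3(b)** | forward | $\Theta(\min\{Kd,\varepsilon^{-2}\})$ |
| **Theorem 3(c)** | both | $\Theta(\min\{N,Kd,\varepsilon^{-1}\})$ |

**Contributions.** **(i)** We give an estimator of the contrast with relative error $O(1/q)$ after $q$ products, and an unbiased gradient estimator that uses nine (§4). **(ii)** We prove the lower bounds in Table 1, and show that the rate $1/q$ requires adaptivity (§5). **(iii)** We determine, up to logarithms, the cost of detecting a large contrast in reverse mode. Both reverse-mode lower bounds rest on a lemma that limits what exact adaptive measurements reveal about the support of a Gaussian matrix (§5).

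## 2 Related Work

**Identifiable Object-Centric Learning.** One line of work constrains the decoder, through compositionality [3], additivity [16, 27] or limited interactions [4]. In [4], a penalty on attention weights stands in for one on derivatives. Another line constrains the prior [14, 15], building on the identifiability of Gaussian mixtures under piecewise affine maps [13]; see [28] for recent extensions. Random probes have been used for the Hessian penalty [22] and for Jacobian orthogonality [26]. Those penalties are polynomials in the derivatives, and differ from the contrast.

**Sketching and Matrix-Vector Queries.** Our forward sketch uses Indyk's Cauchy projections [8] with Li's geometric mean [17]. The contrast is a difference of two squared mixed norms. Sketches for such norms [1, 10] therefore give only additive error, which is uninformative near zero contrast. Our second round follows the idea of two-phase sampling [21] and of row sampling by length [6]. Hutch++ [20] achieves the improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for traces by removing a low-rank part. For traces this needs no adaptivity [11, 20], whereas for the contrast it does.

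**Query Lower Bounds.** Gaussian invariance is a standard tool against adaptive matrix-vector algorithms [11, 24], and we use it for Theorem 3(b, c). Reductions from communication complexity usually assume bounded precision [20, 24], since a single real query can read an entire Boolean matrix. Lemma 2, which resembles sample compression [18], removes this assumption for questions about supports. We combine it with the Hellinger argument for set disjointness of Bar-Yossef et al. [2].

## 3 Background

**Notation.** Let $f:\mathbb R^{K\times d}\to\mathbb R^N$ be a decoder with $K\ge2$ slots. We call its output coordinates pixels. Let $J\in\mathbb R^{N\times Kd}$ be its Jacobian at a given point, and $J_{nk}\in\mathbb R^d$ the derivative of pixel $n$ with respect to slot $k$. Put
$$a_{nk}=\|J_{nk}\|,\qquad \ell_n=\sum_k a_{nk},\qquad \|J\|_{\rm mix}^2=\sum_n\ell_n^2 .$$
Unmarked norms are Euclidean, logarithms are natural, and all implicit constants are universal.

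**Definition 1 (Compositional Contrast [3]).** The contrast of $J$ is
$$C=\sum_{n=1}^N C_n,\qquad C_n=\sum_{k<j}a_{nk}a_{nj}=\tfrac12\big(\ell_n^2-\|J_n\|^2\big).$$
It vanishes exactly when every row $J_n$ has at most one nonzero block.

**Jacobian Products.** A *forward product* returns $Jv$ for a chosen $v$. A *reverse product* returns $u^\top J$ for a chosen $u$. Each costs a constant multiple of one decoder evaluation [7]. The reverse product with $u=e_n$ reveals row $n$, and hence $C_n$.

*Remark 1.* The mixture prior of [14] does not determine the contrast. Let $p_\mu=\frac1{K!}\sum_P\mathcal N(P\mu,I)$, where $P$ ranges over slot permutations. The reflection $R=I-\frac2K\mathbf 1\mathbf 1^\top$ acts on the slot index and commutes with every $P$. So the decoder $s\mapsto s$ with prior $p_\mu$, and the decoder $s\mapsto Rs$ with prior $p_{R\mu}$, generate the same distribution. Both are linear and injective. The first has contrast $0$. The second has $\ell_n=3-4/K$ and $\|J_n\|=1$, so its contrast is at least $\frac89Kd$ when $K\ge3$.

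## 4 Probabilistic Contrast Estimation

**Forward Sketch.** A *slot-Cauchy vector* $v\in\mathbb R^{Kd}$ has blocks $g_k/|h_k|$, where all $g_k\sim\mathcal N(0,I_d)$ and $h_k\sim\mathcal N(0,1)$ are independent. For $S\subseteq[K]$, let $v_S$ be $v$ with the blocks outside $S$ set to zero. Draw a uniform subset $S$ and six independent slot-Cauchy vectors. Twelve forward products then give, for all pixels at once,
$$X_n=2\cos^{12}\!\big(\tfrac{\pi}{12}\big)\prod_{i=1}^6\big|(Jv^i_S)_n\,(Jv^i_{S^c})_n\big|^{1/6}.\tag{1}$$
The random split avoids the subtraction in Definition 1. A pixel that depends on one slot contributes exactly zero, however large its derivative.

**Reverse Correction.** Averaging $m$ sketches estimates each $C_n$ to relative error $O(m^{-1/2})$. We use these estimates as sampling weights and read $O(m)$ rows exactly. This gains a second factor of $m^{-1/2}$.

> **Algorithm 1: Two-Round Contrast Estimation**
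>
> 1. Let $W_n$ be the average of $m$ independent copies of (1), and let $W=\sum_nW_n$. If $W=0$, return $0$.
> 2. Draw pixels $n_1,\dots,n_{2m}$ independently with probabilities $W_n/W$.
> 3. Compute each $C_{n_t}$ with one reverse product.
> 4. Return $\widehat C=\frac{W}{2m}\sum_{t=1}^{2m}\min\{C_{n_t}/W_{n_t},\,2\}$.

**Training Objective.** A pixel with small contrast can have a large gradient, so training needs different weights. Draw eight independent slot-Cauchy vectors and put
$$w_n=\prod_{i=1}^8|(Jv^i)_n|^{1/4},\qquad p_n=w_n\Big/\sum_{n'}w_{n'}.\tag{2}$$
Sample one pixel $n\sim p$ and differentiate the loss $C_n/p_n$, holding $p_n$ fixed.

**Computational Complexity.** Algorithm 1 uses $14m$ products. The training loss uses eight forward products, which are not differentiated, and one reverse product, which is. Second-order differentiation is thus needed for a single scalar output. Its time and memory are within a constant factor of ordinary backpropagation.

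## 5 Theory: Query Complexity Result

**Definition 2 (Accuracy).** A *$q$-query algorithm* makes at most $q$ products. Each query, and the output, is a measurable function of a random seed and the earlier answers. The algorithm is *$\varepsilon$-accurate* if, for every $J$, its output satisfies $|\widehat C-C|\le\varepsilon C$ with probability at least $2/3$. Its *transcript* $\Pi$ consists of the seed and the answers.

**Lemma 1 (Contrast Sketch).** *The sketch (1) satisfies $\mathbb EX_n=C_n$ and $\operatorname{Var}X_n\le4C_n^2$.*

**Theorem 1 (Two-Round Estimation).** *For every $J$, Algorithm 1 satisfies $\mathbb E|\widehat C-C|\le 6C/m$.*

*Proof Sketch.* Both proofs are in Appendix A. The clipping bias and the sampling variance are controlled by $\sum_n(W_n-C_n)^2/C_n$, whose mean is $O(C/m)$.

Write $C'(H)$ and $C_n'(H)$ for the one-sided derivatives at $J$ in a direction $H$. In training, $H$ is the derivative of $J$ with respect to a parameter.

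**Theorem 2 (Unbiased Gradients).** *Let $J\ne0$ and draw $n$ as in (2). For every $H$,*
$$\mathbb E\,\frac{C_n'(H)}{p_n}=C'(H),\qquad \mathbb E\Big(\frac{C'_n(H)}{p_n}\Big)^2\le16\,\|J\|_{\rm mix}^2\|H\|_{\rm mix}^2 .$$
*No unbiased estimator admits a constant below $1/4$ in place of $16$.*

*Proof Sketch.* The proof is in Appendix A. Small positive and negative moments of the Cauchy law are finite, so $p_n$ behaves like $\ell_n^2/\|J\|_{\rm mix}^2$.

**Lemma 2 (Support Information).** *Let $A=(A_1,\dots,A_K)$ be random subsets of $[N]$ with any joint law. Given $A$, let $J\in\mathbb R^{N\times K}$ have independent entries, with $J_{nk}\sim\mathcal N(0,1)$ if $n\in A_k$ and $J_{nk}=0$ otherwise. For any algorithm making $1\le q\le N/2$ reverse products, the mutual information between $A$ and the transcript satisfies*
$$I(A;\Pi)\le6Kq\log(eN/q).$$

*Proof Sketch.* The proof is in Appendix B. Every transcript is also produced by a matrix with at most $q$ nonzero entries per column and no larger column $\ell_1$ norms. We compare the true law with a mixture over such sparse matrices.

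**Theorem 3 (Query Complexity of the Contrast).** *Let $N,d\ge1$, $K\ge2$ and $0<\varepsilon\le1/2$. The least number of products made by an $\varepsilon$-accurate algorithm is*

- **(a)** *$\Theta(N)$ with reverse products only;*
- **(b)** *$\Theta(\min\{Kd,\varepsilon^{-2}\})$ with forward products only;*
- **(c)** *$\Theta(\min\{N,Kd,\varepsilon^{-1}\})$ with both;*
- **(d)** *$\Omega(\min\{N,d,\varepsilon^{-2}\})$ with both, if all queries are chosen before any answer is seen.*

*The lower bound in (a) holds already for deciding whether $C=0$.*

*Proof Sketch.* The proof is in Appendix C. Deciding whether two supports are disjoint reveals $\Omega(N)$ information, so Lemma 2 gives (a). For (b)–(d), an accurate algorithm would detect a small change of scale in a Gaussian block.

The hard instance in (a) violates compositionality at a single pixel. The next theorem treats violations of a prescribed size.

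**Theorem 4 (Detection in Reverse Mode).** *Let $0<\delta\le1/2$. Consider distinguishing $C=0$ from $C\ge\delta\|J\|_F^2>0$, with success probability $2/3$, using reverse products only. Then*
$$O\Big(\frac{\sqrt K}{\delta}\log^5\frac{NK}{\delta}\Big)$$
*products suffice. If $N/\log(eN)\ge c_1K^3/\delta^2$, for a universal constant $c_1$, then $\Omega(\sqrt K/\delta)$ products are necessary.*

*Proof Sketch.* The proof is in Appendix D. If $C=0$ and $u$ has independent coordinates, the $K$ blocks of $u^\top J$ are independent. A pixel shared by many slots shifts a bounded statistic of these blocks beyond its fluctuations. For the lower bound, Lemma 2 shows that the queries cannot avoid the pixels of any slot, which then act as noise.

*Remark 2.* Two forward products decide whether $C=0$ almost surely, by the usual test for one-sparse vectors. Take $v$ Gaussian and let $v'$ have blocks $kv_k$. Then, almost surely, $C_n=0$ if and only if $(Jv')_n=k(Jv)_n$ for some $k\in[K]$.

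*Remark 3.* Randomness is necessary. Suppose a deterministic algorithm makes fewer than $\min\{N,(K-1)d\}$ products on $J=0$. Some $u\neq0$ is orthogonal to all its reverse queries. The vectors orthogonal to all its forward queries form a space of dimension greater than $d$, which contains a $z$ with two nonzero blocks. The matrix $uz^\top$ gives the same answers and has positive contrast.

*Remark 4.* The lower bounds of Theorem 3 apply within the decoder class of [14]. For a linear decoder, an evaluation is a forward product. Appending the $Kd$ rows of the identity makes the decoder injective and leaves its contrast unchanged.

## 6 Discussion

The compositional contrast can be estimated to fixed accuracy, and differentiated without bias, using a constant number of decoder passes. No additivity is required. Theorem 3 shows that the accuracy we obtain per pass is optimal up to a constant. An explicit contrast penalty can therefore be combined with the mixture prior of [14] at constant overhead per training step.

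**Limitations & Future Work.** This paper is theoretical and reports no experiments. The constants are not optimized, and for small $Kd$ the full Jacobian is cheaper than our worst-case guarantee for Algorithm 1. The lower bounds concern access through products, and do not cover methods that inspect the weights. Theorem 2 gives no convergence guarantee, and the noise it allows can exceed the true gradient when contributions of different pixels cancel. Zero contrast yields identifiability only under the remaining assumptions of [3]. The logarithms in Theorem 4, and its behaviour for small $N$, remain open.

## A Estimator Proofs

A standard Cauchy variable $\xi$ has $\mathbb E|\xi|^p=1/\cos(\pi p/2)$ for $|p|<1$. The variables $\langle J_{nk},g_k\rangle/|h_k|$, for $k\in[K]$, are independent Cauchy variables with scales $a_{nk}$. Hence $(Jv_S)_n$ is Cauchy with scale $\sum_{k\in S}a_{nk}$.

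**Proof of Lemma 1.** Let $Z=\big(\sum_{k\in S}a_{nk}\big)\big(\sum_{k\notin S}a_{nk}\big)$. Each pair of slots is separated by $S$ with probability $1/2$, so $\mathbb EZ=C_n/2$. Also $0\le Z\le C_n$, so $\mathbb EZ^2\le C_n^2/2$. Given $S$, the twelve factors in (1) are independent. Therefore
$$\mathbb E[X_n\mid S]=2Z,\qquad \mathbb E[X_n^2\mid S]=4Z^2\Big(\frac{\cos^2(\pi/12)}{\cos(\pi/6)}\Big)^{12}=4Z^2\Big(\frac12+\frac1{\sqrt3}\Big)^{12}\le10Z^2 .$$
Thus $\mathbb EX_n=C_n$ and $\mathbb EX_n^2\le5C_n^2$. ∎

**Proof of Theorem 1.** If $C_n=0$ then $W_n=0$, so we may discard such pixels. Put $\chi=\sum_n(W_n-C_n)^2/C_n$. Lemma 1 gives $\mathbb E\chi\le4C/m$ and $\mathbb EW=C$.

Given the sketches, the mean of $\widehat C$ is $\overline C=\sum_n\min\{C_n,2W_n\}$. Since $C_n-2W_n\le(W_n-C_n)^2/C_n$, we have $0\le C-\overline C\le\chi$.

For $W_n>0$, let $Y_n=\min\{C_n/W_n,2\}$. We claim that
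$$W_n(Y_n-1)^2\le2(W_n-C_n)^2/C_n .$$
If $W_n\ge C_n/2$, the left side equals $(W_n-C_n)^2/W_n$ and the claim follows. Otherwise the left side is $W_n<C_n/2$, while the right side exceeds $C_n/2$.

Consequently the conditional variance of $\widehat C$ is at most $\frac{W}{2m}\sum_nW_n(Y_n-1)^2\le W\chi/m$. By Cauchy–Schwarz,
$$\mathbb E|\widehat C-C|\le\mathbb E\chi+\sqrt{\mathbb EW\,\mathbb E\chi/m}\le 4C/m+2C/m.\qquad∎$$

**Proof of Theorem 2.** Let $a'_{nk}$ be the one-sided derivative of $a_{nk}$, so that $|a'_{nk}|\le\|H_{nk}\|$. Then
$$C_n'(H)=\sum_k(\ell_n-a_{nk})a'_{nk},\qquad |C_n'(H)|\le\ell_n\sum_k\|H_{nk}\| .$$
Zero rows contribute nothing, and all other rows have $p_n>0$ almost surely. This proves unbiasedness. For nonzero rows $n,n'$, independence of the eight vectors and Cauchy–Schwarz give
$$\mathbb E\frac{w_{n'}}{w_n}\le\Big(\mathbb E|(Jv)_{n'}|^{1/2}\;\mathbb E|(Jv)_n|^{-1/2}\Big)^4=16\,\frac{\ell_{n'}^2}{\ell_n^2}.$$
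Hence $\mathbb E[1/p_n]\le16\|J\|_{\rm mix}^2/\ell_n^2$. Substituting into $\sum_nC_n'(H)^2\,\mathbb E[1/p_n]$ proves the second-moment bound.

For the last claim, choose in each row a block $k$ with $a_{nk}\le\ell_n/2$. Let $H_{nk}$ have length $\ell_n$ and point along $J_{nk}$, or in any direction if $J_{nk}=0$. Set the other blocks of $H$ to zero. Then $C'(H)\ge\frac12\|J\|_{\rm mix}\|H\|_{\rm mix}$, and Jensen's inequality applies. ∎

## B Support Information Proof

**Proof of Lemma 2.** Condition on the seed, so that the algorithm is deterministic. For fixed $A$, let $P_A$ be the law of the transcript. It suffices to find one law $Q$ with $\mathrm{KL}(P_A\|Q)\le6Kq\log(eN/q)$ for all $A$.

*The reference law.* For $m\in\mathbb Z_{\ge0}^{N\times K}$, let $Q_m$ be the law of the transcript when the entries of $J$ are independent $\mathcal N(0,m_{nk}^2)$. Put $\omega(0)=1-q/N$ and $\omega(j)=\frac{q}{Nj(j+1)}$ for $j\ge1$. Define $\omega(m)=\prod_{n,k}\omega(m_{nk})$ and $Q=\sum_m\omega(m)Q_m$.

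*Sparse explanations.* A transcript determines the $q\times N$ matrix $U$ of queries and the answers $t^k=Ux^k$, where $x^k$ is column $k$ of $J$. Write $U_B$ for the columns of $U$ indexed by $B$. Given $m$, let $B_k=\{n:m_{nk}>0\}$. Say that $m$ *fits* the transcript if, for every $k$:

- $B_k\subseteq A_k$, and the columns of $U_{B_k}$ form a basis of the column space of $U_{A_k}$;
- $t^k=U_{B_k}z^k$ for a vector with $|z^k_n|\le m_{nk}$.

Every transcript arising under $P_A$ is fitted by some $m$. To see this, start from $z=x^k$. If the columns of $U$ on the support of $z$ are dependent, take a nonzero kernel vector supported there. Move along it, in a direction that does not increase $\|z\|_1$, until a coordinate vanishes. Repeat until the columns are independent. Extend the support to a basis $B_k$, and put $m_{nk}=1+\lfloor|z_n|\rfloor$ on $B_k$. Since $|B_k|\le q$, concavity of the logarithm gives
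$$\sum_{n\in B_k}\log m_{nk}\le qL_k,\qquad L_k:=\log\big(1+\|x^k\|_1/q\big).\tag{3}$$

*Comparing densities.* Under $P_A$ or $Q_m$, the columns of $J$ remain independent given the earlier answers. Each query is determined by those answers. So the next answer has the same conditional law as if the queries so far had been fixed in advance.

Suppose that $m$ fits the transcript. Then the rows of $U_{A_k}$ and of $U_{B_k}$ satisfy the same linear relations. At each step, the two conditional laws of the answer for column $k$ are therefore either the same point mass or both nondegenerate Gaussians.

Let $F$ be the set of steps of the second kind. The submatrix $V=U_{F,B_k}$ is square and invertible, and $U_{F,A_k}U_{F,A_k}^\top\succeq VV^\top$. The product of the conditional densities over $F$ is the joint Gaussian density of $t^k_F$. Under $P_A$ it is at most $(2\pi)^{-|F|/2}|\det V|^{-1}$. Under $Q_m$ it equals
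$$(2\pi)^{-|F|/2}|\det V|^{-1}\prod_{n\in B_k}m_{nk}^{-1}\exp\Big(-\frac{(z_n^k)^2}{2m_{nk}^2}\Big).$$
Multiplying over the columns, we obtain, as measures on the set of transcripts that $m$ fits,
$$P_A\le e^{Kq/2}\Big(\prod_k\prod_{n\in B_k}m_{nk}\Big)Q_m .$$

*Conclusion.* There are countably many $m$, and $Q_m\le Q/\omega(m)$, so $P_A\ll Q$. We use $-N\log(1-q/N)\le2q$, the inequality $j(j+1)\le2j^2$, and (3). For the $m$ constructed above, they give almost surely
$$\log\frac{dP_A}{dQ}\le\sum_kq\Big(\frac52+\log2+\log\frac Nq+3L_k\Big).$$
Finally, $\mathbb E\|x^k\|_1\le N$, so $\mathbb EL_k\le\log(2N/q)$. The mean of the right side is therefore at most $6Kq\log(eN/q)$. ∎

## C Query Complexity Proof

**Upper bounds in Theorem 3.** The whole Jacobian is revealed by $N$ reverse products or by $Kd$ forward products. By Lemma 1 and Minkowski's inequality, the sum $W$ in Algorithm 1 has mean $C$ and variance at most $4C^2/m$. So $W$ is $\varepsilon$-accurate for $m=\lceil12/\varepsilon^2\rceil$, which gives (b). Theorem 1 with $m=\lceil18/\varepsilon\rceil$ and Markov's inequality give (c).

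At least one query is always needed. In each lower bound we may therefore assume that the claimed order exceeds a large constant.

**Lower bound in (a).** We follow [2], with Lemma 2 in place of a count of bits. Use one column $x$ from slot 1 and one column $y$ from slot 2, with standard Gaussian entries on sets $A_1$ and $A_2$. All other entries are zero. Almost surely, $C=0$ if and only if $A_1\cap A_2=\emptyset$.

First take $A_1,A_2$ independent and uniform, and let $\nu$ be the law of $\Pi$. Each answer for $x$ is a function of $x$ and the past, and likewise for $y$. By induction, $(A_1,x)$ and $(A_2,y)$ are independent given $\Pi$. By Bayes' rule, the law of $\Pi$ for any fixed $A_1,A_2$ has a $\nu$-density of the product form $\alpha_{A_1}\beta_{A_2}$.

Now draw $o\in\{1,2\}^N$ and $Z\in\{0,1\}^N$ uniformly and independently, and put $A_k=\{n:o_n=k,\ Z_n=1\}$. We may assume $q\le N/2$. Independence of the $Z_i$ and Lemma 2 give
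$$\sum_iI(Z_i;\Pi\mid o)\le I(Z;\Pi\mid o)\le I(A_1,A_2;\Pi)\le12q\log(eN/q).\tag{4}$$

Fix $i$ and the values $o_n$ for $n\ne i$. For $a,b\in\{0,1\}$, let $R_{ab}$ be the law of $\Pi$ when the memberships of $i$ in $A_1,A_2$ are forced to be $a,b$. The sets $A_1\setminus\{i\}$ and $A_2\setminus\{i\}$ are now independent, so $R_{ab}$ has a density of the form $\alpha_a\beta_b$. Let $h$ be the Hellinger distance, $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The product form gives
$$h(R_{10},R_{01})=h(R_{00},R_{11}).$$
An algorithm that decides whether $C=0$ forces $\mathrm{TV}(R_{00},R_{11})\ge1/3$. Since $\mathrm{TV}\le\sqrt2\,h$, we get $h^2(R_{10},R_{01})\ge1/18$.

A uniform bit that selects between laws $P$ and $P'$ has mutual information at least $h^2(P,P')/2$ with the sample. This follows from $\mathrm{KL}\ge2h^2$ and the triangle inequality. Averaging over $o_i$, the conditional information about $Z_i$ is thus at least
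$$\tfrac14\big(h^2(R_{00},R_{10})+h^2(R_{00},R_{01})\big)\ge\tfrac18h^2(R_{10},R_{01})\ge\tfrac1{144}.$$
By (4), $N/144\le12q\log(eN/q)$, so $q=\Omega(N)$. ∎

**A reduction to testing.** Let $\varepsilon\le\eta\le1/4$. Consider two laws for $J$ under which the means of $C$ have ratio $1+8\eta$, and under each of which $\operatorname{Var}C\le\eta^2(\mathbb EC)^2/16$. Note that $(1+\eta)^2<(1+8\eta)(1-\eta)^2$. By Chebyshev's inequality, thresholding an $\varepsilon$-accurate estimate identifies the law with probability at least $2/3-1/16>0.6$. By Pinsker's inequality, the two transcript laws satisfy
$$\mathrm{KL}\ge0.08.\tag{5}$$
We also use $\mathrm{KL}(\mathcal N(0,1+t)\,\|\,\mathcal N(0,1))\le t^2/4$ for $t\ge0$.

**Lower bounds in (b) and (c).** Let $R$ be the minimum in the statement. Put $K_0=\min\{K,\lfloor R\rfloor\}$, $d_0=\lfloor R/K_0\rfloor$ and $r=K_0d_0$. Then $K_0\ge2$, $1\le d_0\le d$ and $R/2\le r\le R$. Take $N_0=1$ for (b) and $N_0=r$ for (c). Let $G$ have standard Gaussian entries on $N_0$ rows and on $d_0$ coordinates of each of $K_0$ slots, and zeros elsewhere.

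The nonzero block norms are independent, with a common mean $\mu$ satisfying $\mu^2\ge d_0/2$ and a common variance $\sigma^2\le1$. Expanding $C_n$ around these means gives
$$\frac{\operatorname{Var}C_n}{(\mathbb EC_n)^2}=\frac{4\sigma^2}{K_0\mu^2}+\frac{\sigma^4}{\binom{K_0}2\mu^4}\le\frac8r+\frac{16}{r^2}\le\frac{16}r .$$
The rows are independent. So the reduction applies to $J=G$ and $J=\sqrt{1+8\eta}\,G$, with $\eta=16/\sqrt{N_0r}\ge\varepsilon$.

Each permitted product reveals at most $N_0$ linear functionals of the Gaussian block. Orthogonalize each functional against the earlier ones. Its value is then either determined by the past or, after normalization, a fresh centred Gaussian of variance $1$ or $1+8\eta$ according to the law. By the chain rule, $\mathrm{KL}\le qN_0\cdot16\eta^2=4096\,q/r$. With (5), this gives $q=\Omega(r)$. ∎

**Lower bound in (d).** Let $r=\lfloor\min\{d,\varepsilon^{-2}\}\rfloor$ and $\eta=16/\sqrt r$. Choose a uniform pixel $i$. Slot 1 contains an $N\times r$ standard Gaussian block $X$, and slot 2 contains a single entry $1$, in row $i$. All other entries are zero, so $C=\|X_i\|$. Under the second law, multiply $X_i$ by $1+8\eta$. Its entries then have variance $1+t$ with $t\le32\eta$. The relative variance of $C$ is at most $2/r$, so the reduction applies.

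Condition on the seed. Let $P$ project onto the span of the forward queries restricted to the columns of $X$. Let $U$ have orthonormal rows spanning the reverse queries, and let $U_i$ be its $i$th column. The transcript is a function of $i$, $XP$ and $UX(I-P)$. The last two are independent given $i$.

The matrix $XP$ contributes at most $qt^2/4$ to the divergence. In an orthonormal basis, $UX(I-P)$ consists of at most $r$ independent Gaussian columns with covariance $I$ or $I+tU_iU_i^\top$. It contributes at most $rt^2\|U_i\|^4/4$. Since $\|U_i\|\le1$ and $\sum_i\|U_i\|^2\le q$, averaging over $i$ gives $\mathrm{KL}=O(q/r+q/N)$. Now apply (5). ∎

## D Reverse-Mode Detection Proof

### D.1 Lower Bound in Theorem 4

We use two published results.

- **Reweighting [5].** Let $E\subseteq\mathbb R^N$ be a subspace of dimension at most $q$, and let $\tau>0$. There is a diagonal $\Gamma$ with entries in $[0,1]$, at most $q/\tau$ of which differ from $1$, such that $(\Gamma u)_n^2\le\tau\|\Gamma u\|^2$ for all $u\in E$ and all $n$.
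- **Matrix Chernoff [25].** Let $Y_n$ be independent positive semidefinite matrices of size at most $q$, with operator norms at most $\tau$ and $\sum_n\mathbb EY_n=\gamma I$. Then $\sum_nY_n\succeq\frac\gamma2I$ except with probability $qe^{-\gamma/(8\tau)}$.

*The two laws.* Use one coordinate per slot. Assign each pixel independently to a uniform slot, and let $A_k$ be the set of pixels of slot $k$. The *null* law is that of Lemma 2, and has $C=0$. The *planted* law chooses a uniform pixel $i$ and adds $sg_k$ to $J_{ik}$ for every $k$. Here the $g_k$ are independent standard Gaussians and $s^2=\kappa\delta N/K^2$, for a large constant $\kappa$. We may assume $\kappa\delta\le K$, since otherwise $\sqrt K/\delta\le\kappa$. We may also assume $q\le\sqrt K/\delta$.

Under the planted law $\mathbb E\|J\|_F^2\le2N$, so $\|J\|_F^2\le200N$ with probability at least $0.99$. Choose $\zeta>0$ with $\Pr(|g_1|<\zeta)\le1/400$. By Markov's inequality, with probability at least $0.99$, more than $3K/4$ entries of row $i$ have magnitude at least $\zeta s$. In that case $C\ge\zeta^2s^2K^2/8$. So for $\kappa=1600/\zeta^2$, we have $C\ge\delta\|J\|_F^2$ with probability at least $0.98$.

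We can therefore fix a seed for which the answer "$C=0$" is more likely under the null law than under the planted law by at least $0.3$.

*The queries cannot avoid any slot.* Put $\tau=100q/N$. Call a subspace $E$ *balanced* for $A$ if at least $0.99N$ pixels $n$ satisfy
$$u_n^2\le2K\tau\|u_{A_k}\|^2\qquad\text{for all }u\in E,\ k\in[K].\tag{6}$$
Fix $E$ of dimension at most $q$, and take $\Gamma$ as above. In a matrix whose columns are an orthonormal basis of $\Gamma E$, every row has squared norm at most $\tau$. Apply matrix Chernoff to the outer products of the rows indexed by $A_k$. Except with probability $p=Kq\,e^{-1/(8K\tau)}$, we get $\|(\Gamma u)_{A_k}\|^2\ge\|\Gamma u\|^2/(2K)$ for all $u\in E$ and all $k$. This implies (6) whenever $\Gamma_{nn}=1$, so $E$ is balanced.

Now let $E$ be the span of the algorithm's queries under the null law. As in adaptive data analysis [23], we pay for its dependence on $A$ with mutual information. Data processing, applied to the joint and product laws of $(A,\Pi)$, and Lemma 2 give
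$$\Pr(E\text{ is not balanced})\le\frac{I(A;\Pi)+\log2}{\log(1/p)}\le\frac{6Kq\log(eN)+\log2}{N/(800Kq)-\log(Kq)}\le0.01 .$$
The last step holds for large $c_1$, because $N/\log(eN)\ge c_1K^2q^2$.

*The likelihood ratio.* Fix $A$ and $i$. Halt the algorithm just before any query that would make (6) fail at $n=i$ for the span of its queries. Averaged over $A$ and $i$, halting has null probability at most $0.02$.

Consider the halted algorithm. For each $k$, orthonormalize the queries in order, using the inner product $\langle u_{A_k},u'_{A_k}\rangle$. A residual $u$ with $u_{A_k}=0$ has $u_i=0$ by (6), so its answer is zero under both laws. A normalized residual $u$ has an answer $y$ whose conditional law is $\mathcal N(0,1)$ under the null law, and $\mathcal N(sg_ku_i,1)$ under the planted law given $g$.

Let $M_k=\sum su_iy$ and $\lambda_k=\sum s^2u_i^2$, summing over the normalized residuals. By (6) and orthonormality, $\lambda_k\le\rho:=2K\tau s^2$. Each $u_i$ is determined by the past, so $\mathbb EM_k^2=\mathbb E\lambda_k$ under the null law. The likelihood ratio of planted to null is
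$$\mathbb E_g\prod_ke^{g_kM_k-g_k^2\lambda_k/2}=\prod_k(1+\lambda_k)^{-1/2}\exp\frac{M_k^2}{2(1+\lambda_k)} .$$
Using $\log(1+\lambda_k)\le\lambda_k$ and $1/(1+\lambda_k)\ge1-\rho$, we obtain
$$\mathrm{KL}(\text{null}\,\|\,\text{planted})\le\frac12\sum_k\mathbb E\big[\lambda_k-(1-\rho)M_k^2\big]\le\frac{K\rho^2}2 .$$

Apply Pinsker's inequality to the event that the algorithm is not halted and answers "$C=0$". This gives
$$0.3\le0.02+\tfrac12\rho\sqrt K=0.02+100\kappa\delta q/\sqrt K .$$
Hence $q=\Omega(\sqrt K/\delta)$. ∎

### D.2 Upper Bound in Theorem 4

Let $\Lambda=c_2\log(NK/\delta)$, for a large constant $c_2$. For any matrix $B$ and standard Gaussian $u$, the variable $\|u^\top B\|^2$ has mean $\|B\|_F^2$ and variance at most $2\|B\|_F^4$.

*Normalization.* Let $s_k^2=\sum_na_{nk}^2$. By a median of means, $O(\log K)$ products give $\hat s_k\in[s_k,2s_k]$ for all $k$, with probability $0.99$. Condition on this event. If every $\hat s_k$ is zero, answer "$C=0$". Otherwise rescale $J$ so that $\sum_k\hat s_k^2=1$. Then $1/4\le\|J\|_F^2\le1$. Put $\sigma_k^2=100(\hat s_k^2+1/K)$, so that
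$$\sum_k\sigma_k^2=200,\qquad\sum_k\sigma_k\le15\sqrt K,\qquad\sigma_k\ge10/\sqrt K .$$

Call row $n$ *spread* if $\ell_n^2\ge2\Lambda\sqrt K\|J_n\|^2$. If $C\ge\delta\|J\|_F^2$, then either the spread rows or the remaining rows carry contrast at least $\delta/8$. We run one test for each case, and answer "$C=0$" if neither rejects.

*Rows that are not spread.* These satisfy $C_n\le\Lambda\sqrt K\|J_n\|^2$. If they carry contrast $\delta/8$, the rows with $C_n>0$ have total squared norm at least $\delta/(8\Lambda\sqrt K)$.

To sample a row, descend a binary tree of depth $h=O(\log 2N)$ whose leaves are the pixels. At each node, estimate the total squared norm under each child with $O(h^3)$ Gaussian queries. By Chebyshev's inequality, both estimates are within a factor $1\pm\frac1{4h}$ with probability at least $1-\frac1{4h}$. Choose a child in proportion to the estimates. Row $n$ is then reached with probability at least
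$$\big(1-\tfrac3{4h}\big)^h\,\|J_n\|^2/\|J\|_F^2\ge\|J_n\|^2/4 .$$
Sample and read $O(\Lambda\sqrt K/\delta)$ rows, and reject if one has $C_n>0$. This test never rejects when $C=0$. In the present case it rejects with probability $0.99$.

*Spread rows.* We use subsampling by scale [9] and a characteristic-function statistic [12]. Suppose the spread rows carry contrast $\delta/8$, so their values $\ell_n^2$ sum to at least $\delta/4$. Every row has $\ell_n^2\le K$, and rows with $\ell_n^2<\delta/(8N)$ contribute at most $\delta/8$. Consider the $O(\Lambda)$ powers of two $t$ in $[\Lambda/\sqrt K,\,16N\Lambda\sqrt K/\delta]$. By pigeonhole, for one of them the set
$$S=\{n\text{ spread}:\Lambda\sqrt K\le t\ell_n^2<2\Lambda\sqrt K\}$$
satisfies $|S|/t\ge p:=c\delta/(\Lambda^2\sqrt K)$, where $c$ is a small constant and $p\le1$.

For each of these values of $t$, make $O(1/p)$ independent queries of the following form. The coordinates $u_n$ are independent, and each is $\sqrt t$ times a sum of $\mathrm{Poisson}(1/t)$ many random signs. Let $y=u^\top J$ have blocks $y_k$, and compute
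$$T(y)=\sum_k\sigma_k\,\phi(y_k/\sigma_k),\qquad\phi(x)=e^{-\|x\|^2/2}.$$
Reject if, for some $t$, two values of $T$ differ by at least $\Lambda/300$.

If $C=0$, the blocks $y_k$ depend on disjoint sets of coordinates of $u$ and are independent. Hoeffding's inequality gives $\Pr(|T-\mathbb ET|\ge x)\le2e^{-x^2/100}$. For large $c_2$, a union bound shows that the test rejects with probability at most $0.01$.

Now take $t$ and $S$ as above. By Poisson splitting, $u=u'+u''$ with independent summands, where $u''$ is a sum of $\mathrm{Poisson}(p)$ many terms $\pm\sqrt t\,e_n$ with $n$ uniform in $S$. The coordinates of $u'$ are independent and centred, with variance at most $1$. So $y'=u'^\top J$ satisfies $\mathbb E\|y_k'\|^2\le\sigma_k^2/100$.

Fix $n\in S$ and let $z=\sqrt t\,J_n$. Then $\sum_k\|z_k\|^2\le1$ and $(\sum_k\|z_k\|)^2\ge\Lambda\sqrt K$. Put $b_k=\min\{\sigma_k,\|z_k\|^2/\sigma_k\}$. We claim that
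$$\sum_kb_k\ge\Lambda/60.\tag{7}$$
If the indices with $\|z_k\|\le\sigma_k$ carry half of $\sum_k\|z_k\|$, this follows from Cauchy–Schwarz and $\sum_k\sigma_k\le15\sqrt K$. Otherwise Cauchy–Schwarz shows that there are at least $\Lambda\sqrt K/4$ other indices, and each has $b_k\ge10/\sqrt K$.

Next, $\phi(x)=\mathbb E\cos\langle g,x\rangle$ for a standard Gaussian vector $g$. Using $1-\cos\theta\le\min\{2,\theta^2/2\}$, we get for all $x,w$
$$\phi(x)-\frac{\phi(x+w)+\phi(x-w)}2=\mathbb E\big[\cos\langle g,x\rangle\,(1-\cos\langle g,w\rangle)\big]\ge\min\{1,\|w\|^2\}\Big(\frac13-\|x\|^2\Big).$$
Summing over the blocks gives
$$T(y')-\frac{T(y'+z)+T(y'-z)}2\ge\sum_kb_k\Big(\frac13-\frac{\|y_k'\|^2}{\sigma_k^2}\Big).$$
By Markov's inequality and (7), the right side is at least $(\frac13-\frac1{10})\frac\Lambda{60}>\frac\Lambda{300}$ with probability at least $0.9$.

Let $T_0$ be a median of $T(y')$. Considering the events that $u''$ has no term and exactly one term, respectively, we obtain
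$$\Pr\big(T(y)\ge T_0\big)\ge\tfrac12e^{-p},\qquad\Pr\big(T(y)\le T_0-\Lambda/300\big)\ge pe^{-p}\cdot0.4\cdot\tfrac12 .$$
Thus $O(1/p)$ queries produce both events with probability $0.99$, and the test rejects.

The first test uses $O(\Lambda h^4\sqrt K/\delta)$ products and the second uses $O(\Lambda^3\sqrt K/\delta)$. Both are within the stated bound. ∎
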